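# A Short Analysis of the Amortizing Algorithm for Hierarchical Cooperative Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that caches of given capacities sit at the points of an ultrametric, that they request unit-size objects at known rates, and that each request pays the distance to the nearest copy, or a fixed penalty, no smaller than any distance, if there is no copy. The hierarchical placement problem asks how to fill the caches at least total cost. Korupolu, Plaxton, and Rajaraman proved that their amortizing algorithm, run after distances are rounded up to powers of any $\lambda>1$, has approximation ratio at most $\lambda(1+\frac{3\lambda}{\lambda-1})$. We give a short, self-contained proof of this theorem. We observe that each step of the algorithm solves a selection problem exactly, and we deduce a single inequality that telescopes over the hierarchy. The proof yields the smaller ratio $\lambda(2+\frac{2\lambda}{\lambda-1})$ for the same algorithm, which lowers the best constant from about 13.93 to $6+4\sqrt2<11.66$.

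## 1 Introduction

Caches that serve one another's requests must decide how much to replicate. A second copy of a popular object shortens some accesses, but it occupies space that could hold an object stored nowhere nearby. Korupolu, Plaxton, and Rajaraman [4] studied this tradeoff in hierarchical networks. They showed that min-cost flow finds an optimal placement, and that a natural bottom-up greedy rule can be worse than optimal by a factor linear in the number of nodes. Their main result is that a variant of that rule, the *amortizing algorithm*, stays within a constant factor of optimal. The variant records the cost of past misses in a potential, and spends the potential on evicting duplicates.

The algorithm takes a few lines to state and can be distributed efficiently, but its analysis is long. The proof in [4] runs an auxiliary "bridging" algorithm, follows four placements at once, colors the copies in one of them, and carries three invariants of seven, eleven, and eleven clauses through a case analysis of every swap. This paper gives a proof that needs none of these devices.

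### 1.1 The problem

We are given a set of nodes with ultrametric distances, a cache size for each node, and a nonnegative request frequency for each node and each unit-size object. A request costs the distance to the closest copy of its object. If no copy is stored, it costs a penalty that is at least the diameter of the network. We must fill the caches so as to minimize the frequency-weighted cost of all requests. Section 2 has the formal definitions.

### 1.2 Our results

We prove that for every $\lambda>1$ the amortizing algorithm, applied as in [4] after rounding up to powers of $\lambda$, has approximation ratio at most $\lambda(2+\frac{2\lambda}{\lambda-1})$ (Theorem 4.1). Since $\frac{\lambda}{\lambda-1}>1$, this implies the main theorem of [4] for every $\lambda$. We do not alter the algorithm, and we do not claim that the new bound is tight.

The proof rests on two observations. The first is that the swapping loop at a cluster of nodes is an exact optimizer. Among all ways to fit into the available space, it minimizes

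$$\max(\text{incoming potential},\ \text{benefit of the duplicates dropped})+\text{weight of the objects left out}.$$

We may therefore compare the outcome of the whole loop with one convenient alternative: keep the objects that an optimal placement keeps in the cluster, and fill the remaining space with the best duplicates.

The second observation is that this alternative can be paid for by tracking just one more number per cluster, the benefit of the duplicates for which the optimal placement leaves no room. The maximum of that number and the algorithm's own potential satisfies a telescoping inequality (Lemma 4.2).

Section 3 describes the algorithm and proves its elementary properties. Section 4 derives the main theorem from Lemma 4.2, and Section 5 proves that lemma. No outside result is used.

### 1.3 Related work

The closest work is [4], and we know of no other proof of an approximation ratio for the amortizing algorithm. Our comparisons and lemma numbers refer to the June 1999 report; we have not compared the text of the journal version. The model, the algorithm, and the rounding step come from [4]. So do the cost formula (1), which underlies the flow reduction there, and the bound on benefits used in our Lemma 4.3. Our Lemma 3.1 collects facts that are stated there without proof. The idea of charging the potential to copies that the optimal placement lacks is also present in the invariants of [4]. What we add is the optimality property of the loop and the inequality that replaces those invariants.

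Leff, Wolf, and Yu [5] had earlier solved the placement problem for a single-level hierarchy. Korupolu and Dahlin [3] evaluated the amortizing algorithm by simulation, and Li, Plaxton, Tiwari, and Venkataramani [6] studied an on-line version of the problem. For general metrics, Baev, Rajaraman, and Swamy [1] obtained ratio 10, Swamy [7] obtained 8, and Etesami [2] recently obtained $1+2e$. These three algorithms round linear programs, and their guarantees do not bear on the placement that the amortizing algorithm computes.

## 2 Preliminaries

An instance consists of a finite set $\Psi$ of objects, a finite set $\mathcal V$ of nodes, an ultrametric $\mathit{distance}$ on $\mathcal V$, reals $\mathit{frequency}(u,\psi)\ge0$, integers $\mathit{size}(u)\ge0$, and a real $\mathit{penalty}\ge\mathit{diameter}(\mathcal V)$. We extend $\mathit{frequency}$ and $\mathit{size}$ to sets of nodes by summation. As in [4], we add objects of frequency zero so that $|\Psi|>\mathit{size}(\mathcal V)$.

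### 2.1 Hierarchies

The closed balls of the ultrametric are called *hierarchies*. Under inclusion they form a tree whose root is $\mathcal V$ and whose leaves are the singletons. Nodes in different children of a hierarchy $\alpha$ are at distance exactly $\mathit{diameter}(\alpha)$. The letters $\alpha,\beta,\gamma$ always denote hierarchies, and $\alpha_i$ ranges over the children of $\alpha$. A sum or maximum over the children of a singleton is zero.

Let $\mathit{miss}(\beta)$ be the diameter of the parent of $\beta$, with $\mathit{miss}(\mathcal V)=\mathit{penalty}$. Define

$$\mathit{value}(\beta,\psi)=\mathit{frequency}(\beta,\psi)\cdot(\mathit{miss}(\beta)-\mathit{diameter}(\beta))\ \ge 0 .$$

We call an instance *$\lambda$-separated* if $\mathit{miss}(\beta)\ge\lambda\cdot\mathit{diameter}(\beta)$ for all $\beta\ne\mathcal V$. (The definition in [4] imposes this condition on $\mathcal V$ too; we do not need it there.)

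### 2.2 The hierarchical placement problem

A *copy* of $\psi$ is a pair $(\gamma,\psi)$, meaning that $\psi$ is stored somewhere in $\gamma$. An *$\alpha$-placement* $A$ is a set of copies $(\gamma,\psi)$ with $\gamma\subseteq\alpha$. Such a copy *lies in* $\beta$ if $\gamma\subseteq\beta$. We write $\mathit{Missing}(A,\beta)$ for the set of objects of which no copy in $A$ lies in $\beta$.

The *latency* of a request for $\psi$ at $u\in\alpha$ is the diameter of the smallest $\beta\subseteq\alpha$ with $u\in\beta$ and $\psi\notin\mathit{Missing}(A,\beta)$. If there is no such $\beta$, the latency is $\mathit{miss}(\alpha)$. We let $\mathit{cost}(A)$ be the sum of frequency times latency over all $u\in\alpha$ and $\psi\in\Psi$.

On the tree path from $\{u\}$ to $\alpha$, the hierarchies that miss $\psi$ form an initial segment. The differences $\mathit{miss}(\beta)-\mathit{diameter}(\beta)$ along this segment telescope to the latency. Hence

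$$\mathit{cost}(A)=\sum_{\beta\subseteq\alpha}\ \sum_{\psi\in\mathit{Missing}(A,\beta)}\mathit{value}(\beta,\psi).\tag{1}$$

A placement is *feasible and concrete* if every copy has the form $(\{u\},\psi)$ and each node $u$ has at most $\mathit{size}(u)$ copies. The problem is to find a feasible concrete $\mathcal V$-placement of least cost. (The problem for a smaller hierarchy $\alpha$ is the instance with node set $\alpha$ and penalty $\mathit{miss}(\alpha)$.) To *refine* a placement is to move each copy $(\gamma,\psi)$ to a node of $\gamma$. By (1), refining never increases the cost.

## 3 The amortizing algorithm

### 3.1 Benefits

The *loss* of a copy in a placement is the increase in cost caused by removing it. The *elimination* of $A$ repeatedly removes a copy of least current loss until none is left. As in [4], ties here and below are broken by an arbitrary fixed order.

The *benefit* of a copy in $A$ is its loss at the moment the elimination removes it. The last copy of each object to be removed is *primary*, and the others are *secondary*. The *victim* is the first copy removed, and the *secondary victim* is the secondary copy of least benefit.

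**Lemma 3.1** *Let $A$ be an $\alpha$-placement.*

*(i) The victim has least benefit, and it is primary only if it is the sole copy of its object. Deleting the victim or the secondary victim raises the cost by its benefit. Every other copy keeps its benefit and its status as primary or secondary.*

*(ii) If $\psi\in\mathit{Missing}(A,\alpha)$, then inserting $(\alpha,\psi)$ lowers the cost by $\mathit{value}(\alpha,\psi)$. The new copy is primary and has that benefit. The other copies are unaffected.*

*(iii) Suppose that $A$ is the union of one $\alpha_i$-placement for each child $\alpha_i$. For each object $\psi$ present, the primary copy in $A$ is one of greatest benefit among the children's primary copies of $\psi$, and its benefit grows by $\mathit{value}(\alpha,\psi)$. All other copies keep their benefits.*

**Proof:** By (1), the loss of a copy $p$ of $\psi$ is the sum of $\mathit{value}(\beta,\psi)$ over those $\beta\subseteq\alpha$ in which $p$ is the only copy of $\psi$. It depends only on the copies of $\psi$, so the elimination interleaves independent eliminations, one per object. It can only grow as other copies are removed, so copies leave in order of benefit, with ties in the fixed order. In particular, the victim and the secondary victim are each the first copy of their object to leave. Deleting either one just performs the first step of that object's elimination. This proves (i), and (ii) is immediate from the formula for the loss.

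For (iii), suppose first that $\mathit{value}(\alpha,\psi)$ is replaced by zero. Then a copy of $\psi$ always has the same loss in the union as in its child. The elimination of $\psi$ thus merges those of the children, no benefit changes, and the last copy to leave is a child's primary copy of greatest benefit. The term $\mathit{value}(\alpha,\psi)$ enters a loss only when a single copy of $\psi$ remains, so restoring it affects only that last benefit. ■

### 3.2 The algorithm

The algorithm of [4] processes each hierarchy after its children, as shown in Figure 1. The *candidate* is an object $\psi\in\mathit{Missing}(A,\alpha)$ of greatest $\mathit{value}(\alpha,\psi)$. To *swap out* a copy is to replace it by $(\alpha,\psi)$, where $\psi$ is the candidate.

> **Amortizing Algorithm**
>
> - **Combining.** If $\alpha$ is a singleton, let $A$ consist of any $\mathit{size}(\alpha)$ copies $(\alpha,\psi)$. Otherwise, let $A$ be the union of the children's placements. Let $\Phi$ be the sum of the children's potentials.
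> - **Local Initialization.** Let $\Delta$ be the sum of $\mathit{value}(\alpha,\psi)$ over $\psi\in\mathit{Missing}(A,\alpha)$.
> - **Amortized Swapping.**
>   1. Let $x$ and $y$ be the benefits of the secondary victim and the victim, respectively ($\infty$ if there is none). Let $z$ be the value of the candidate.
>   2. If $x-\Phi\le\min(y,z)$, swap out the secondary victim, set $\Delta\leftarrow\Delta-z$ and $\Phi\leftarrow\max(0,\Phi-x)$, and return to line 1.
>   3. If $y<z$, swap out the victim, set $\Delta\leftarrow\Delta+y-z$, and return to line 1.
> - **Potential Update.** Set $\Phi\leftarrow\Phi+\Delta$.

Figure 1: The computation at a hierarchy $\alpha$.

Let $A_\alpha$, $\Phi_\alpha$, and $\Delta_\alpha$ be the final values of $A$, $\Phi$, and $\Delta$ at $\alpha$. The output is $A_{\mathcal V}$. The placement $A$ always has exactly $\mathit{size}(\alpha)$ copies. Giving each new copy the cache slot of the copy it replaces yields a feasible concrete refinement of the output.

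Let $\sigma_\alpha$ be the total benefit of the copies swapped out in line 2 at $\alpha$. Let $b(\alpha,\psi)$ be the benefit of the primary copy of $\psi$ in $A_\alpha$, or zero if there is none. When $\alpha$ is understood, the *weight* of an object $\psi$ is

$$w(\psi)=\mathit{value}(\alpha,\psi)+\max_i b(\alpha_i,\psi),$$

and $w(N)$ is the total weight of a set $N$ of objects.

**Lemma 3.2** *In the swapping loop at $\alpha$, let $\theta=\min(x-\Phi,y)$.*

*(i) At a swap in line 2, $\theta=x-\Phi$. At a swap in line 3, $\theta=y$. Neither $x-\Phi$ nor $\theta$ ever decreases.*

*(ii) Line 3 removes only the sole copy of an object, and the loop never inserts that object again.*

*(iii) Between swaps, the primary copy of each object $\psi$ present has benefit $w(\psi)$, and $\Delta=w(\mathit{Missing}(A,\alpha))$.*

*(iv) The loop terminates, at which point $z\le\theta$. Also $\Phi_\alpha\ge0$.*

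**Proof:** By induction from the leaves, $\Phi\ge0$ on entry. If line 2 swaps, then $\theta=x-\Phi\le z$. If line 3 swaps, then $\theta=y<\min(x-\Phi,z)$. If neither does, then $z\le\theta$. By Lemma 3.1, a swap therefore inserts a primary copy of benefit $z\ge\theta$ and leaves the surviving copies unchanged. Since $\Phi$ does not increase, (i) follows.

When line 3 swaps, $y<x$. So the victim is primary, and it is the sole copy of its object $\psi$. Its loss $y$ is then at least $\mathit{value}(\alpha,\psi)$. A later insertion needs $z\ge x-\Phi$ in line 2, or $z>\theta$ in line 3. By (i), either condition forces $z$ to exceed the present $y$. This proves (ii).

Claim (iii) holds initially by Lemma 3.1. By (ii), an inserted object has been missing since the combining step, so its weight is $z$. An object removed by line 3 has weight $y$. Hence every swap preserves (iii), and in particular $\Delta\ge0$. Finally, line 2 lowers the number of secondary copies and line 3 removes each object at most once, which gives (iv). ■

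## 4 Analysis of the amortizing algorithm

We bound the cost of the output in terms of the potential, and then bound the potential in terms of the cost of an arbitrary placement. Unrestricted sums over $\beta$ range over all hierarchies.

### 4.1 Cost comparison: output versus potential

**Lemma 4.1** $\mathit{cost}(A_{\mathcal V})\le\Phi_{\mathcal V}+2\sum_\beta\sigma_\beta$.

**Proof:** After local initialization at $\alpha$, we have $\mathit{cost}(A)-\Delta=\sum_i\mathit{cost}(A_{\alpha_i})$ by (1). By Lemma 3.1, a swap in line 2 raises the left side by $x$, and a swap in line 3 leaves it unchanged. Thus $\mathit{cost}(A_{\mathcal V})=\sum_\beta(\Delta_\beta+\sigma_\beta)$. A swap in line 2 lowers $\Phi$ by at most $x$, so $\Phi_{\mathcal V}\ge\sum_\beta(\Delta_\beta-\sigma_\beta)$. The claim follows. ■

### 4.2 Cost comparison: potential versus arbitrary placement

Fix a feasible concrete $\mathcal V$-placement $C$. For each hierarchy $\beta$, let $N_\beta=\mathit{Missing}(C,\beta)$, and define

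$$c_\beta=\sum_{\psi\in N_\beta}\mathit{value}(\beta,\psi),\qquad B_\beta=\sum_{\psi\in N_\beta}b(\beta,\psi),\qquad q_\beta=\mathit{size}(\beta)-|\Psi\setminus N_\beta| .$$

By (1), $\mathit{cost}(C)=\sum_\beta c_\beta$. The integer $q_\beta$ is the room that $C$ has for duplicates in $\beta$. It is nonnegative because $C$ is feasible.

For a multiset $Y$ of nonnegative reals and an integer $q\ge0$, let $\mathit{tail}(Y,q)$ be the sum of all but the $q$ largest elements of $Y$. Equivalently, it is the least sum that can remain after at most $q$ elements are deleted. Hence, for multiset unions,

$$\mathit{tail}(Y\uplus Y',q+q')\le\mathit{tail}(Y,q)+\mathit{tail}(Y',q').\tag{2}$$

Let $S_\beta$ be the multiset of benefits of the secondary copies in $A_\beta$, and define

$$E_\beta=\mathit{tail}(S_\beta,q_\beta),\qquad \Pi_\beta=\max(\Phi_\beta,E_\beta).$$

The following is our main technical lemma. It needs no separation assumption, and we prove it in Section 5.

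**Lemma 4.2** *For every hierarchy $\alpha$,*

$$\sigma_\alpha+\Pi_\alpha\le c_\alpha+\sum_i(\Pi_{\alpha_i}+B_{\alpha_i}).$$

### 4.3 The main theorem

**Lemma 4.3** *If $\lambda>1$ and the instance is $\lambda$-separated, then $\mathit{cost}(A_{\mathcal V})\le(2+\frac{2\lambda}{\lambda-1})\cdot\mathit{cost}(C)$.*

**Proof:** Sum Lemma 4.2 over all $\alpha$. The terms $\Pi_\beta$ with $\beta\ne\mathcal V$ cancel, leaving

$$\Pi_{\mathcal V}+\sum_\beta\sigma_\beta\le\mathit{cost}(C)+\sum_{\beta\ne\mathcal V}B_\beta .$$

By Lemma 4.1, $\mathit{cost}(A_{\mathcal V})$ is at most twice the left side. Now let $\beta\neq\mathcal V$. Latencies in a $\beta$-placement lie between $0$ and $\mathit{miss}(\beta)$, so

$$b(\beta,\psi)\le\mathit{frequency}(\beta,\psi)\cdot\mathit{miss}(\beta)\le\tfrac{\lambda}{\lambda-1}\cdot\mathit{value}(\beta,\psi),$$

where the second step uses separation. Thus $B_\beta\le\frac{\lambda}{\lambda-1}c_\beta$, and the right side above is at most $(1+\frac{\lambda}{\lambda-1})\cdot\mathit{cost}(C)$. ■

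The *$\lambda$-rounding* of an instance raises each positive distance, and the penalty if it is positive, to the nearest integral power of $\lambda$.

**Theorem 4.1** *Take any instance and any $\lambda>1$, and run the amortizing algorithm on the $\lambda$-rounding of the instance. In the original instance, the output and each of its feasible concrete refinements cost at most $\lambda\cdot(2+\frac{2\lambda}{\lambda-1})$ times the optimum.*

**Proof:** Rounding is monotone, so the rounded distances form an ultrametric. The diameter of a child is zero or a smaller power of $\lambda$ than that of its parent, so the rounded instance is $\lambda$-separated. Every rounded ball is an original ball, so $A_{\mathcal V}$ is a placement in both instances.

In a $\mathcal V$-placement, the latency of a request for $\psi$ at $u$ is the minimum of $\max_{v\in\gamma}\mathit{distance}(u,v)$ over the copies $(\gamma,\psi)$, or the penalty if there is no copy. Rounding therefore multiplies its cost by a factor between $1$ and $\lambda$. Let $C$ be optimal for the original instance, and write $\mathit{cost}'$ for rounded cost. By Lemma 4.3,

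$$\mathit{cost}(A_{\mathcal V})\le\mathit{cost}'(A_{\mathcal V})\le\left(2+\tfrac{2\lambda}{\lambda-1}\right)\mathit{cost}'(C)\le\lambda\left(2+\tfrac{2\lambda}{\lambda-1}\right)\mathit{cost}(C).$$

Refining does not increase the cost. ■

Choosing $\lambda=1+1/\sqrt2$ gives the ratio $6+4\sqrt2<11.66$.

## 5 Proof of the main technical lemma

Fix a hierarchy $\alpha$. Just after its combining step, let $\Phi_0$ be the potential and let $x_1\le\dots\le x_m$ be the benefits of the secondary copies. Write $X_k=x_1+\dots+x_k$, and let

$$E_0=\mathit{tail}(\{x_1,\dots,x_m\},q_\alpha).$$

The loop creates no secondary copies, and only line 2 removes them. So it removes the first $j$ of them, in order, for some $j$, and $\sigma_\alpha=X_j$.

### 5.1 Amortized swapping loop

The next lemma is the optimality property described in Section 1.2.

**Lemma 5.1** *If $N\subseteq\Psi$ and $0\le k\le m$ satisfy $|\Psi\setminus N|+m-k\le\mathit{size}(\alpha)$, then*

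$$\sigma_\alpha+\Phi_\alpha\le\max(\Phi_0,X_k)+w(N).$$

**Proof:** Let $g(\ell)=\max(\Phi_0,X_\ell)$. After $\ell$ secondary copies have been removed, the potential is $\max(0,\Phi_0-X_\ell)=g(\ell)-X_\ell$. Put

$$d_\ell=x_\ell-\max(0,\Phi_0-X_{\ell-1}).$$

Then $d_\ell$ is nondecreasing in $\ell$, and $g(\ell)-g(\ell-1)=\max(0,d_\ell)$.

Consider a collection of *items*: one of weight $w(\psi)$ for each object $\psi$, and one of weight $\max(0,d_\ell)$ for the $\ell$th secondary copy. Discarding the objects in $N$ and the first $k$ secondary copies leaves at most $\mathit{size}(\alpha)$ items, and the weight discarded is

$$g(k)-\Phi_0+w(N).$$

The loop discards the objects in $\mathit{Missing}(A_\alpha,\alpha)$ and the first $j$ secondary copies. It keeps exactly $\mathit{size}(\alpha)$ items, one for each copy in $A_\alpha$. By Lemma 3.2(iii), the weight it discards is

$$g(j)-\Phi_0+\Delta_\alpha=\sigma_\alpha+\Phi_\alpha-\Phi_0 .$$

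Since weights are nonnegative, it suffices to show that the loop keeps the heaviest items.

We use Lemma 3.2. Let $x^*,y^*,z^*,\Phi^*,\theta^*$ be the values on exit from the loop, so that $\theta^*\ge z^*\ge0$.

- A kept object has weight at least $y^*\ge\theta^*$.
- A kept secondary copy has weight at least $d_{j+1}=x^*-\Phi^*\ge\theta^*$.
- An item removed by a swap has weight $\max(0,\theta)$, with $\theta$ taken at that swap. This is at most $\theta^*$.
- Any other discarded item is an object $\psi$ that was missing throughout. Its weight is $\mathit{value}(\alpha,\psi)\le z^*\le\theta^*$.

So no discarded item is heavier than a kept one. ■

### 5.2 Combining step

**Lemma 5.2** $\max(\Phi_0,E_0)+w(N_\alpha)\le c_\alpha+\sum_i(\Pi_{\alpha_i}+B_{\alpha_i})$.

**Proof:** If $\alpha$ is a singleton, then $\Phi_0=E_0=0$ and $w(N_\alpha)=c_\alpha$. Assume that $\alpha$ has children. For each object $\psi$, let $Y_\psi$ be the multiset of the numbers $b(\alpha_i,\psi)$, and let $Y'_\psi$ be $Y_\psi$ with one largest element deleted. Let $t_\psi$ be the number of children in which $C$ has a copy of $\psi$. Note that $t_\psi=0$ exactly when $\psi\in N_\alpha$.

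By Lemma 3.1(iii), the multiset $\{x_1,\dots,x_m\}$ is the union of the $S_{\alpha_i}$ and the $Y'_\psi$, apart from zeros, which do not affect tails. By the definition of $q$,

$$q_\alpha=\sum_i q_{\alpha_i}+\sum_\psi\max(0,t_\psi-1).$$

Hence (2) gives $E_0\le\sum_iE_{\alpha_i}+F$, where

$$F=\sum_\psi\mathit{tail}\bigl(Y'_\psi,\max(0,t_\psi-1)\bigr)\ \ge0 .$$

Since $\Phi_0=\sum_i\Phi_{\alpha_i}$, we obtain

$$\max(\Phi_0,E_0)\le\sum_i\Pi_{\alpha_i}+F.\tag{3}$$

If $t_\psi\ge1$, the term of $\psi$ in $F$ equals $\mathit{tail}(Y_\psi,t_\psi)$. If $t_\psi=0$, that term plus $w(\psi)$ equals $\mathit{tail}(Y_\psi,0)+\mathit{value}(\alpha,\psi)$. Therefore

$$F+w(N_\alpha)=c_\alpha+\sum_\psi\mathit{tail}(Y_\psi,t_\psi).\tag{4}$$

One way to delete $t_\psi$ elements from $Y_\psi$ is to delete those of the children in which $C$ has a copy of $\psi$. So

$$\sum_\psi\mathit{tail}(Y_\psi,t_\psi)\le\sum_\psi\ \sum_{i:\,\psi\in N_{\alpha_i}}b(\alpha_i,\psi)=\sum_iB_{\alpha_i}.$$

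Together with (3) and (4), this proves the claim. ■

**Proof of Lemma 4.2:** Let $k=\max(0,m-q_\alpha)$. Then $X_k=E_0$ and $|\Psi\setminus N_\alpha|+m-k\le\mathit{size}(\alpha)$, so Lemma 5.1 gives

$$\sigma_\alpha+\Phi_\alpha\le\max(\Phi_0,E_0)+w(N_\alpha).$$

If $j\ge k$, at most $q_\alpha$ secondary copies survive, so $E_\alpha=0$ and $\Pi_\alpha=\Phi_\alpha$. If $j<k$, then $E_\alpha=X_k-X_j$, so $\sigma_\alpha+E_\alpha=E_0$. In both cases

$$\sigma_\alpha+\Pi_\alpha\le\max(\Phi_0,E_0)+w(N_\alpha),$$

and Lemma 5.2 completes the proof. ■
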